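\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information Growth under Heavy-Tailed Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a Gaussian prior, the information that a regression supplies about its coefficients is a log-determinant. With a shrinkage prior of infinite variance, the spectrum of the design does not even determine its order. We find the replacement, for every design and every signal strength. For tail index $1<\alpha<2$, the main theorem determines the parameter--data mutual information, up to constants depending only on the prior, by a variational formula in which the coefficients decouple. For the horseshoe, where $\alpha=1$, the formula involves the Gaussian measure of a polytope. It is an upper bound up to a constant and a lower bound up to a factor $\log\log p$, where $p$ is the number of coefficients. For all $1\le\alpha<2$, the information conditional on the local scales is governed by a regularized Lewis matrix, and the information about the scales has the order of the total information in the design whitened by that matrix.
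\end{abstract}

\section{Introduction}
\label{sec:introduction}

The mutual information between a parameter and the data measures how much a Bayesian experiment is expected to teach \citep{lindley1956}. For the regression $Y=X\beta+Z$ with standard Gaussian coefficients and noise, it equals $\frac12\log\det(I_n+XX^\top)$. This formula holds for every design and reduces all questions about information growth to questions about singular values. High-dimensional regression, however, is often carried out with heavy-tailed priors $\beta_j\mid\lambda_j\sim N(0,\lambda_j^2)$, of which the horseshoe \citep{carvalho2010} is the best known.

\citet{banerjee2025} uses the growth of mutual information to define a Bayesian effective dimension and obtains its spectral asymptotics in Gaussian experiments. For shrinkage priors with latent scales $L$, that paper records the decomposition
\begin{equation}
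\label{eq:decomposition}
I(\beta;Y)=I(L;Y)+I(\beta;Y\mid L)
\end{equation}
and proves finiteness in the scalar model. It asks for the sizes of the terms in multivariate models, in particular under the horseshoe.

The answer cannot be spectral. Replace each column of $X$ by $k$ copies, each divided by $\sqrt k$. The matrix $XX^\top$ is unchanged, but under Cauchy coefficients the signal is multiplied by $\sqrt k$ in distribution, and the information tends to infinity. Conditioning on the scales does not settle the question either, since $I(L;Y)$ can be the dominant term.

Existing calculations for non-Gaussian priors rely on special designs. Replica formulas give exact limits for random matrix ensembles \citep{barbier2016,barbier2018,reeves2019}. The effective number of parameters of \citet{piironen2017} is derived for uncorrelated predictors. Coding rates are known for one-dimensional L\'evy processes \citep{aurzada2009}, and \citet{bobkov2011} bound the entropy of infinitely divisible vectors under a convexity assumption. To our knowledge, no two-sided estimate valid for an arbitrary design was available for the priors considered here.

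In this work we give such estimates. Let $x_1,\ldots,x_p$ be the columns of $X$, let $\gamma$ be the standard Gaussian law, and suppose that the scales have tail index $\alpha$. For $1<\alpha<2$ we prove
\[
I(\beta;Y)\asymp\inf_\rho\Big\{\KL(\rho\|\gamma)+\sum_{j=1}^p\int_0^\infty\log\E_{V\sim\rho}\,e^{s\ip{x_j}{V}}\,\frac{ds}{s^{1+\alpha}}\Big\},
\]
where $\rho$ ranges over symmetric laws on $\R^n$. Once the Gaussian law has been modified at an entropy cost, the coefficients contribute additively, however strongly the columns are correlated. For the horseshoe the corresponding quantity is
\[
\inf_{w_1,\ldots,w_p>0}\Big\{\sum_{j=1}^pw_j-\log\Pr\big(|\ip{x_j}{Z}|\le w_j\text{ for all }j\big)\Big\}.
\]
The event in this formula is that the lasso with penalty weights $w_j$, applied to pure noise, returns zero.

The closest methodological precedent is recent work relating information in Gaussian noise to optimal transport. \citet{liu2026} compares entropic transport from a Gaussian law with a rate--distortion integral, and \citet{khribch2026} compare maximal correlation with integrated Bayes risk. These results relate two functionals of the whole law of a random vector. We use entropic transport to pass from the law of a sum to its separate summands. The idea of minimizing entropy plus a transport cost comes from the treatment of moment measures by \citet{santambrogio2016}.

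Our upper bound for Cauchy tails uses a band-limited function and the fact that the Cauchy density is the Poisson kernel. Functions with spectrum in a convex body were used for volume estimates by \citet{nazarov2012}. Harmonicity of the Cauchy density and posterior replicas both appear in \citet{liuzadik2026}, where the Cauchy variable is the noise.

\subsection*{Contributions}

The main result, Theorem~\ref{thm:main}, determines the orders of $I(\beta;Y)$ and $I(L;Y)$ for every design when $1<\alpha<2$. It rests on a dilation inequality for compound Poisson signals, Theorem~\ref{thm:dilation}. For $\alpha=1$ our general upper and lower bounds differ by a factor of order $\log\log p$, and we do not know whether this factor can be removed.

Theorems~\ref{thm:conditional} and~\ref{thm:latent} describe the two terms of \eqref{eq:decomposition} and lose only constants, also for the horseshoe. We then obtain the exact order of all three horseshoe quantities for incoherent designs and for a change-point design.

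\subsection*{Organization}

Section~\ref{sec:setting} introduces the model and the design functionals. Section~\ref{sec:allocation} treats the conditional and latent-scale information. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds and the main theorem. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:open} lists open problems.

\subsection*{Notation}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on the law of the local scales, and never on $n$, $p$ or $X$. The Euclidean norm is $|\cdot|$, differential entropy is $h$, and $\preceq$ is the positive semidefinite order. For a law $\rho$ on $\R^n$,
\[
\Lambda_\rho(x)=\log\int e^{\ip{x}{v}}\rho(dv),\qquad
\bar\Lambda_\rho(x)=\tfrac12\{\Lambda_\rho(x)+\Lambda_\rho(-x)\}\ge0 .
\]
For a random vector $S$ and an independent $Z\sim\gamma$, put
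\[
\cI(S)=I(S;S+Z)=h(S+Z)-h(Z).
\]
All signals below satisfy $\E\log(1+|S|)<\infty$, so these quantities are finite.

\section{Heavy-tailed regression and design functionals}
\label{sec:setting}

\subsection{The experiment}

Let
\[
Y=X\beta+Z,\qquad Z\sim N(0,I_n),\qquad \beta_j\mid L\stackrel{\rm ind}{\sim}N(0,\lambda_j^2),\qquad L=(\lambda_1,\ldots,\lambda_p).
\]
The design $X\in\R^{n\times p}$ is deterministic, and zero columns are deleted. The noise level and any deterministic global or coordinatewise scales are absorbed into the columns. The $\lambda_j$ are independent copies of a positive variable $\lambda$ such that, for some $1\le\alpha<2$,
\begin{equation}
\label{eq:tail}
\Pr(\lambda>r)\asymp r^{-\alpha}\quad(r\ge1),\qquad \E\log(1+\lambda^{-2})<\infty .
\end{equation}
The horseshoe has $\alpha=1$, and a Student prior has $\alpha$ equal to its degrees of freedom.

Say that a symmetric density $g$ has \emph{index} $\alpha$ if
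\begin{equation}
\label{eq:index}
(1+|b|)^{-1-\alpha}\lesssim g(b)\lesssim|b|^{-1-\alpha}.
\end{equation}
Symmetric $\alpha$-stable densities have this property. So does the density of $\beta_j$: it decreases on $(0,\infty)$, and $\Pr(|\beta_j|>r)\asymp r^{-\alpha}$ for $r\ge1$. Integrating the tail in \eqref{eq:tail} also gives, for $q>0$,
\begin{equation}
\label{eq:scalar}
\E\frac{\lambda^2q}{1+\lambda^2q}\asymp\E\frac{(1+\lambda^2)q}{1+(1+\lambda^2)q}\asymp\min(1,q^{\alpha/2}),\qquad
\E\log\{1+(1+\lambda^2)q\}\lesssim q^{\alpha/2}.
\end{equation}

\begin{remark}[Random global scale]
If the coefficients are multiplied by an independent half-Cauchy variable $\tau$, our results apply conditionally on $\tau$. The only additional term is $I(\tau;Y)$. With $z\sim N(0,I_p)$, data processing gives
\[
I(\tau;Y)\le I(\tau;\tau z)=h(\log\tau+\log|z|)-h(\log|z|)\le\tfrac12\log p+C,
\]
because the first variable has bounded variance and the density of the second is $O(\sqrt p)$.
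\end{remark}

\subsection{Design functionals}

For $A\succ0$ let
\[
f(A)=\tfrac12(\tr A-n-\log\det A)+\frac1\alpha\sum_j(x_j^\top Ax_j)^{\alpha/2}.
\]
As a function of $A^{1/2}$, this is strictly convex and tends to infinity at the boundary of the positive definite cone and at infinity. It therefore has a unique stationary point, which is its minimizer.

\begin{definition}[Regularized Lewis matrix]
Let $A$ be the minimizer of $f$, that is, the solution of
\begin{equation}
\label{eq:lewis}
A^{-1}=I_n+\sum_jm_j^{\alpha-2}x_jx_j^\top,\qquad m_j=|A^{1/2}x_j|.
\end{equation}
Put $G=\frac12\log\det A^{-1}$ and $D=\sum_jm_j^\alpha$. The \emph{whitened design} is $\tilde X=A^{1/2}X$.
\end{definition}

Without the term $I_n$, the numbers $m_j^\alpha$ are the $\ell_\alpha$ Lewis weights \citep{lewis1978,cohen2015}. Setting $\alpha=2$ in \eqref{eq:lewis} turns $G$ into the Gaussian information and $D$ into the ridge degrees of freedom. In terms of the unit vectors $\tilde u_j=A^{1/2}x_j/m_j$, equation \eqref{eq:lewis} reads
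\begin{equation}
\label{eq:isotropic}
A+\sum_jm_j^\alpha\tilde u_j\tilde u_j^\top=I_n .
\end{equation}
Hence $A\preceq I_n$, $D=\tr(I_n-A)\le2G$, and $\min f=G+(\frac1\alpha-\frac12)D\ge G$.

\begin{definition}[Information functionals]
For $1<\alpha<2$, let
\[
\Psi_\alpha(X)=\inf_{\rho\ \mathrm{symmetric}}\Big\{\KL(\rho\|\gamma)+\sum_j\int_0^\infty\Lambda_\rho(sx_j)\frac{ds}{s^{1+\alpha}}\Big\}.
\]
For $w\in(0,\infty)^p$, let $P_w=\{z:|\ip{x_j}{z}|\le w_j\text{ for all }j\}$, and put
\[
\Psi_1(X)=\inf_w\Big\{-\log\gamma(P_w)+\sum_jw_j\Big\}.
\]
\end{definition}

The second definition is the endpoint of the first. For compactly supported $\rho$, the $j$th integral multiplied by $\alpha-1$ tends to the essential supremum of $|\ip{x_j}{V}|$ as $\alpha\downarrow1$. The problem defining $\Psi_1$ is convex in $w$, by log-concavity of $\gamma$. A variational problem of this kind occurs in the Gaussian Minkowski problem \citep{huang2021}.

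\subsection{Structural properties}

We use the Gibbs variational inequality and its consequence for events:
\begin{align}
\int u\,dQ&\le\KL(Q\|P)+\log\int e^u\,dP,\label{eq:gibbs}\\
Q(E)\log\frac1{P(E)}&\le\KL(Q\|P)+\min\big\{\log2,\,2\sqrt{Q(E^c)}\big\}.\label{eq:binary}
\end{align}
The minimum in \eqref{eq:binary} bounds the binary entropy of $Q(E)$.

Call $\rho$ \emph{strongly log-concave} if $d\rho/d\gamma$ is log-concave. The inequality of \citet{brascamp1976} shows that every exponential tilt of such a law has covariance at most $I_n$, so $\nabla^2\Lambda_\rho\preceq I_n$. Applying \eqref{eq:gibbs} to linear functions then gives, for $V\sim\rho$ and any random variable $T$,
\begin{equation}
\label{eq:subgaussian}
\E\big|\E[V\mid T]-\E V\big|^2\le2I(T;V).
\end{equation}

\begin{lemma}[Comparison properties]
\label{lem:basic}
\begin{enumerate}
\item[(a)] If $(S,W)$ is independent of $Z$, then $\cI(S)\ge I(S;S+Z\mid W)$. If $S$ and $S'$ are independent, then $\cI(S)\le\cI(S+S')\le\cI(S)+\cI(S')$.
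\item[(b)] Replacing $X$ by $HX$, where $H$ has operator norm at most one, does not increase any of the three terms in \eqref{eq:decomposition}.
\item[(c)] If $0\prec B\preceq I_n$, then $\cI(S)\le\cI(B^{1/2}S)+\frac12\log\det B^{-1}$.
\item[(d)] If $\beta$ and $\beta'$ each have i.i.d.\ coordinates with a density of index $\alpha$, then $\cI(X\beta)\asymp\cI(X\beta')$, with constants depending only on the two densities.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the chain rule and data processing. For (b), the new experiment is obtained from $HY$ by adding independent Gaussian noise with covariance $I-HH^\top$. For (c), adding independent $N(0,B^{-1}-I_n)$ noise does not decrease $h(S+Z)$, and multiplying the result by $B^{1/2}$ gives a copy of $B^{1/2}S+Z$.

For (d), let $\xi$ be independent of $\beta$ with i.i.d.\ symmetric $\alpha$-stable coordinates. The density of $\beta_j+\xi_j$ is bounded, and by \eqref{eq:index} it is at most $C(1+|b|)^{-1-\alpha}$. It is therefore at most $K$ times the density of $\beta_j'$, for some integer $K$. Thus $\beta'$ can be generated by choosing a set $J$ that contains each index independently with probability $1/K$, using $\beta_j+\xi_j$ on $J$, and drawing from a residual law off $J$. Condition on $J$ and on the coordinates off $J$. By (a),
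\[
\cI(X\beta')\ge\E_J\,\cI\Big(\sum_{j\in J}(\beta_j+\xi_j)x_j\Big)\ge\frac1K\cI(X(\beta+\xi))\ge\frac1K\cI(X\beta).
\]
The middle inequality is subadditivity over a uniformly random partition into $K$ classes, each of which has the law of $J$. Exchanging $\beta$ and $\beta'$ completes the proof.
\end{proof}

In particular, multiplying the design by a fixed constant does not change the order of $I(\beta;Y)=\cI(X\beta)$.

\section{Conditional and latent-scale information}
\label{sec:allocation}

\subsection{The conditional Gaussian term}

The conditional term is the expectation of a random log-determinant. The Lewis matrix supplies a deterministic equivalent for it.

\begin{theorem}[Conditional information]
\label{thm:conditional}
For $1\le\alpha<2$ and every design,
\[
|I(\beta;Y\mid L)-G|\lesssim D\qquad\text{and}\qquad I(\beta;Y\mid L)\asymp G .
\]
\end{theorem}

\begin{proof}
Put
\[
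B_0=I_n+\sum_j\lambda_j^2x_jx_j^\top,\quad
B=I_n+\sum_j(1+\lambda_j^2)x_jx_j^\top,\quad
M=\sum_j(1+\lambda_j^2)m_j^2\tilde u_j\tilde u_j^\top .
\]
Then $I_c:=I(\beta;Y\mid L)=\frac12\E\log\det B_0$, and $B_0\preceq B\preceq A^{-1/2}(I_n+M)A^{-1/2}$. By Hadamard's inequality and \eqref{eq:scalar},
\begin{equation}
\label{eq:hadamard}
\E\log\det(I_n+M)\le\sum_j\E\log\{1+(1+\lambda_j^2)m_j^2\}\lesssim D .
\end{equation}
Hence $I_c\le G+CD$. The same matrix bound gives
\[
\tr(I_n-B^{-1})\le D+\tr\big[A\{I_n-(I_n+M)^{-1}\}\big]\le D+\log\det(I_n+M),
\]
so $d:=\E\tr(I_n-B^{-1})\lesssim D$.

Let $q_j=x_j^\top B_{-j}^{-1}x_j$, where $B_{-j}$ omits the $j$th summand of $B$, and define $q_j^0\ge q_j$ from $B_0$ in the same way. Both are independent of $\lambda_j$. The leverages
\[
h_j=(1+\lambda_j^2)x_j^\top B^{-1}x_j=\frac{(1+\lambda_j^2)q_j}{1+(1+\lambda_j^2)q_j}
\]
sum to $\tr(I_n-B^{-1})$, and the analogous identity holds for $B_0$. By \eqref{eq:scalar},
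\[
d\asymp\sum_j\E\min(1,q_j^{\alpha/2})\le\sum_j\E\min\{1,(q_j^0)^{\alpha/2}\}\asymp\E\tr(I_n-B_0^{-1})\le2I_c .
\]
Since $x_j^\top B^{-1}x_j\le\min(1,q_j)$, evaluating $f$ at the random matrix $B^{-1}$ yields
\[
G\le\E f(B^{-1})\le\tfrac12\E\log\det B+Cd .
\]

It remains to return from $B$ to $B_0$. By the Cauchy--Binet formula, $\theta\mapsto\log\det(I_n+\sum_je^{\theta_j}x_jx_j^\top)$ is the logarithm of a positive combination of exponentials of linear functions. It is therefore convex, and its gradient at the point corresponding to $B$ is $(h_j)$. Consequently
\[
\log\det B-\log\det B_0\le\sum_jh_j\log(1+\lambda_j^{-2}).
\]
Given $q_j$, the first factor increases in $\lambda_j$ and the second decreases. Chebyshev's association inequality bounds the expectation of the sum by $d\,\E\log(1+\lambda^{-2})$. Thus $G\le I_c+Cd$. Both assertions follow, because $d\lesssim\min(D,I_c)$ and $D\le2G$.
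\end{proof}

\subsection{Information about the scales}

A rare coefficient of moderate size contributes little conditional information, but identifying it contributes the logarithm of its rarity. The next lemma quantifies this.

\begin{lemma}[Information in rare coefficients]
\label{lem:rare}
Write $x_j=r_ju_j$ with $|u_j|=1$, and suppose that $0<r_j\le1$. There are constants $a_0\ge1$ and $\delta_0\in(0,1/2]$ with the following properties.
\begin{enumerate}
\item[(a)] For $a\ge a_0$, put $b_j=r_j\beta_j\mathbf 1\{|r_j\beta_j|\le2a\}$ and $U_j=\ip{u_j}{\sum_kb_ku_k+Z}$. Then $\E b_j^2\lesssim r_j^\alpha a^{2-\alpha}$ and
\[
I(\beta;Y)\gtrsim\sum_j\Big(\frac{r_j}a\Big)^\alpha\Big(\log\frac1{8\Pr(U_j>a)}\Big)_+ .
\]
\item[(b)] If $\sum_jr_j^\alpha u_ju_j^\top\preceq\delta I_n$ with $\delta\le\delta_0$, then $I(\beta;Y)\gtrsim\{\log(1/\delta)\}^{1-\alpha/2}\sum_jr_j^\alpha$.
\end{enumerate}
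\end{lemma}

\begin{proof}
The variance bound and $\Pr(b_j>a)\gtrsim(r_j/a)^\alpha$ follow from \eqref{eq:index}. Let $W_j=r_j\beta_j-b_j$, and choose $a_0$ so that $\Pr(W_j=0)\ge1/2$. The pairs $(b_j,W_j)$ are independent, so Lemma~\ref{lem:basic}(a) and the chain rule give
\begin{align*}
I(\beta;Y)&\ge\sum_jI(b_j;U_j\mid W_1,\ldots,W_p)\ge\sum_jI(b_j;U_j\mid W_j)\\
&\ge\sum_j\Pr(b_j>a)\,\KL\big(P_{U_j\mid b_j>a}\,\big\|\,P_{U_j\mid W_j=0}\big).
\end{align*}
The variable $U_j-b_j$ is symmetric and independent of $b_j$, so $\Pr(U_j>a\mid b_j>a)\ge1/2$. Also $\Pr(U_j>a\mid W_j=0)\le2\Pr(U_j>a)$. Now \eqref{eq:binary} proves (a).

For (b), take $a^2=8\log(1/\delta)$. The sum $\sum_kb_k\ip{u_j}{u_k}$ has variance at most $C\delta a^{2-\alpha}$. Hence $\Pr(U_j>a)\le e^{-a^2/8}+4C\delta a^{-\alpha}\lesssim\delta$, and (a) gives the claim for small $\delta_0$.
\end{proof}

\begin{theorem}[Latent-scale information]
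\label{thm:latent}
For $1\le\alpha<2$ and every design,
\[
I(L;Y)\asymp\cI(\tilde X\beta)\gtrsim D .
\]
\end{theorem}

\begin{proof}
For $0<\varepsilon\le1$, the design $\varepsilon\tilde X$ is a contraction of both $X$ and $\tilde X$. As in \eqref{eq:hadamard}, its conditional information is at most $C\varepsilon^\alpha D$. Lemma~\ref{lem:basic}(b) and \eqref{eq:decomposition} therefore give
\begin{equation}
\label{eq:latent-lower}
\min\{I(L;Y),\cI(\tilde X\beta)\}\ge\cI(\varepsilon\tilde X\beta)-C\varepsilon^\alpha D .
\end{equation}
By \eqref{eq:isotropic}, Lemma~\ref{lem:rare}(b) applies to $\varepsilon\tilde X$ with $\delta=\varepsilon^\alpha$. For a sufficiently small fixed $\varepsilon$, the right side of \eqref{eq:latent-lower} is then at least $\varepsilon^\alpha D$. So both $I(L;Y)$ and $\cI(\tilde X\beta)$ are $\gtrsim D$.

Taking $\varepsilon=1$ gives $I(L;Y)\ge\cI(\tilde X\beta)-CD$. Conversely, Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:conditional} give
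\[
I(L;Y)\le\cI(\tilde X\beta)+G-I(\beta;Y\mid L)\le\cI(\tilde X\beta)+CD .
\]
Two quantities that are $\gtrsim D$ and differ by $O(D)$ have the same order.
\end{proof}

It remains to evaluate the total information for an arbitrary design.

\section{Upper bounds on the marginal information}
\label{sec:upper}

\subsection{Cauchy tails}

\begin{proposition}[Polytope bound]
\label{prop:cauchy}
Let $\xi_1,\ldots,\xi_p$ be independent standard Cauchy variables. For every design and every $w\in(0,\infty)^p$,
\[
\cI(X\xi)\le-\log\gamma(P_w)+\sqrt2\sum_jw_j .
\]
\end{proposition}

\begin{proof}
Let $\theta=\gamma(P_w)$ and $P=P_w/\sqrt2$, so that $\theta=\pi^{-n/2}\int_Pe^{-|v|^2}dv$. Extend the inner product bilinearly and define the entire function
\[
F(\zeta)=\frac1{\theta\pi^{n/2}}\int_Pe^{i\ip{\zeta}{v}-|v|^2}dv,\qquad\zeta\in\mathbb C^n .
\]
For real $y$ and $\eta$ we have $|F(y+i\eta)|\le F(i\eta)\le\theta^{-1}e^{|\eta|^2/4}$. Symmetry of $P$ gives $F(i\eta)\ge1$. By Plancherel's theorem in $y$,
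\[
\iint|F(y+i\eta)|^2e^{-|\eta|^2}dy\,d\eta
=\frac{(2\pi)^n}{\theta^2\pi^n}\int_P\int e^{-|\eta+v|^2-|v|^2}d\eta\,dv=\frac{(2\pi)^n}\theta .
\]
Thus $Q(y,\eta)=(2\pi)^{-n}\theta e^{-|\eta|^2}|F(y+i\eta)|^2$ is a probability density on $\R^{2n}$. It is the Husimi density of a truncated Gaussian function.

Let $Z'$ be an independent copy of $Z$. Appending $Z'$ to the observation does not change the information, and mutual information is at most the average divergence from any fixed law. Hence
\begin{align*}
\cI(X\xi)&\le\E\,\KL\big(N((X\xi,0),I_{2n})\,\|\,Q\big)\\
&=-\log\theta-2\E\log|F(X\xi+Z+iZ')|
\le-\log\theta-2\E\log|F(X\xi)| .
\end{align*}
The last step is the submean inequality for $\log|F|$ on complex lines. It applies because the law of $Z+iZ'$ is invariant under multiplication by complex numbers of modulus one.

Fix $a\in\mathbb C^n$. Since $|\ip{x_j}{v}|\le w_j/\sqrt2$ on $P$, the function $z\mapsto F(a+zx_j)e^{izw_j/\sqrt2}$ is holomorphic and bounded on the closed upper half-plane. The logarithm of its modulus at $i$ is at most the Poisson integral of its boundary values, and the Poisson kernel at $i$ is the standard Cauchy density. Therefore
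\[
\E\log|F(a+\xi_jx_j)|\ge\log|F(a+ix_j)|-w_j/\sqrt2 .
\]
All integrands are bounded above, so we may apply this for $j=1,\ldots,p$ in turn. We obtain
\[
\E\log|F(X\xi)|\ge\log F\Big(i\sum_jx_j\Big)-\frac1{\sqrt2}\sum_jw_j\ge-\frac1{\sqrt2}\sum_jw_j. \qedhere
\]
\end{proof}

\subsection{Tails with a finite mean}

For $\alpha>1$ we use Ball's functional Santal\'o inequality; see \citet{artstein2004}. It states that if $\chi$ is even and convex on $\R^n$, with $0<\int e^{-\chi}<\infty$ and Legendre transform $\chi^*$, then $\int e^{-\chi}\int e^{-\chi^*}\le(2\pi)^n$.

\begin{proposition}[Decoupled upper bound]
\label{prop:santalo}
For every design and every symmetric law $\rho$,
\[
\cI(X\beta/2)\le2\KL(\rho\|\gamma)+\sum_j\E\Lambda_\rho(\beta_jx_j).
\]
\end{proposition}

\begin{proof}
Assume that the right side is finite and write $\kappa=\KL(\rho\|\gamma)$. The function
\[
\phi(v)=\sum_j\log\E\exp\{\beta_j\ip{x_j}{v}-\Lambda_\rho(\beta_jx_j)\}\in(-\infty,\infty]
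\]
is even, convex and bounded below. Jensen's inequality, applied to each summand, gives $\int\phi\,d\rho\le0$. Put
\[
\psi(y)=\log\int e^{\ip{y}{v}-\phi(v/2)}\gamma(dv).
\]
Independence of the $\beta_j$ gives $\E\exp\{\psi(X\beta/2)-\sum_j\Lambda_\rho(\beta_jx_j)\}\le1$. Moreover $\nabla^2\psi\preceq I_n$ by strong log-concavity. Hence
\begin{equation}
\label{eq:cross-entropy}
\E\psi(X\beta/2+Z)\le\frac n2+\sum_j\E\Lambda_\rho(\beta_jx_j).
\end{equation}

Let $V\sim\rho$ and $m\in\R^n$. The law of $m+V$ has divergence $\kappa+|m|^2/2$ from $\gamma$, and $\E\phi((m+V)/2)\le\phi(m)/2$ by convexity. Using this law in \eqref{eq:gibbs} and optimizing over $m$ gives
\[
\psi\ge\chi^*-\kappa,\qquad\chi(m)=\tfrac12\{|m|^2+\phi(m)\}.
\]
Using $\rho$ in \eqref{eq:gibbs} gives $\int e^{-\chi}\ge(2\pi)^{n/2}e^{-\kappa}$. The Santal\'o inequality now yields $\int e^{-\psi}\le(2\pi)^{n/2}e^{2\kappa}$. Combine this with \eqref{eq:cross-entropy} and
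\[
h(X\beta/2+Z)\le\E\psi(X\beta/2+Z)+\log\int e^{-\psi},
\]
and subtract $h(Z)=\frac n2\log(2\pi e)$.
\end{proof}

\section{Information for an arbitrary design}
\label{sec:lower}

\subsection{A dilation inequality}

For a symmetric L\'evy measure $\nu$ on $\R^n$, let $\cI[\nu]=\cI(S)$, where $S$ has characteristic function $u\mapsto\exp\int(\cos\ip{u}{x}-1)\nu(dx)$. By Lemma~\ref{lem:basic}(a), $\cI[\nu]$ increases with $\nu$. Define
\[
\cV(\nu)=\inf_\rho\Big\{\KL(\rho\|\gamma)+\int\bar\Lambda_\rho\,d\nu\Big\},
\]
where $\rho$ ranges over all laws on $\R^n$.

Restricting the infimum to symmetric laws increases it by a factor of at most two. Indeed, let $V,V'$ be independent with law $\rho$. By data processing, the law of $(V-V')/\sqrt2$ has divergence at most $2\KL(\rho\|\gamma)$ from $\gamma$. Its cumulant generating function is $2\bar\Lambda_\rho(x/\sqrt2)\le2\bar\Lambda_\rho(x)$.

The next theorem says that making the jumps twice as large and half as frequent can raise $\cV$ substantially only if the sum of the jumps carries information.

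\begin{theorem}[Dilation inequality]
\label{thm:dilation}
Let $\nu$ be a finite symmetric measure with compact support, and let $\mu$ be its image under $x\mapsto2x$. For every $\varepsilon\ge0$,
\[
\cV(\mu/2)\le\cV((1+6\varepsilon)\nu)+15\big\{\cI[(1+\varepsilon)\mu]-\cI[\varepsilon\mu]\big\}.
\]
\end{theorem}

The proof uses the existence theorem for entropic optimal transport \citep[Section~4]{nutz2022}; see also \citet{ruschendorf1993}. It states the following. If $P$ and $\rho$ have finite second moments, the supremum of $\E\ip{T}{V}-I(T;V)$ over couplings of $T\sim P$ and $V\sim\rho$ is attained. The optimal coupling has density $\exp\{\ip{y}{v}-\psi(y)-\phi(v)\}$ with respect to $P\otimes\rho$, for some $\psi\in L^1(P)$ and $\phi\in L^1(\rho)$.

\begin{proof}
Write $\iota=\cI[(1+\varepsilon)\mu]-\cI[\varepsilon\mu]$. The L\'evy measures in this proof are finite, symmetric and compactly supported, so integrals of $\bar\Lambda_\rho$ and $\Lambda_\rho$ against them agree when $\rho$ has a mean.

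\emph{Step 1: reduction to strongly log-concave laws.}
Let $\nu'=(1+6\varepsilon)\nu$, and let $\rho_0$ give a finite value in the definition of $\cV(\nu')$. The function
\[
u(v)=\int\big(e^{\ip{x}{v}-\Lambda_{\rho_0}(x)}-1\big)\nu'(dx)
\]
is finite, convex and bounded below, and $\int u\,d\rho_0=0$. Let $d\rho\propto e^{-u}d\gamma$. The inequalities $\log z\le z-1$ and \eqref{eq:gibbs} give, respectively,
\[
\int\Lambda_\rho\,d\nu'\le\int\Lambda_{\rho_0}d\nu'+\int u\,d\rho,\qquad
\KL(\rho\|\gamma)+\int u\,d\rho\le\KL(\rho_0\|\gamma).
\]
So $\rho$ does at least as well as $\rho_0$. It therefore suffices to fix a strongly log-concave $\rho$ with positive density, put $R=\int\Lambda_\rho\,d\nu$, and prove
\begin{equation}
\label{eq:goal}
\cV(\mu/2)\le\KL(\rho\|\gamma)+(1+6\varepsilon)R+15\iota .
\end{equation}

\emph{Step 2: a bound for all couplings.}
Let $(T_t)_{t\ge0}$ be the compound Poisson process with L\'evy measure $\mu$. We claim that every coupling of $T_t$ with $V\sim\rho$ satisfies
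\begin{equation}
\label{eq:coupling}
\E\ip{T_t}{V}\le2I(T_t;V)+2tR .
\end{equation}
Generate the configuration $\omega$ of jumps from its conditional law given $T_t$, independently of $V$. Then $I(\omega;V)=I(T_t;V)$. Given $V=v$, apply \eqref{eq:gibbs} to $\sum_{x\in\omega}\{\ip{x/2}{v}-\Lambda_\rho(x/2)\}$. Under the Poisson law, the logarithm of its exponential moment is
\[
t\int\big(e^{\ip{x}{v}-\Lambda_\rho(x)}-1\big)\nu(dx),
\]
which has mean zero under $\rho$. Averaging over $v$ gives $\frac12\E\ip{T_t}{V}-tR\le I(T_t;V)$, as claimed.

\emph{Step 3: the optimal coupling.}
For $0\le t\le1$, let
\[
\Omega(t)=\sup\{\E\ip{T_t}{V}-I(T_t;V):V\sim\rho\}.
\]
Let $J(t)$ be the mutual information of the optimal coupling, and let $\psi,\phi$ be its potentials. One marginal constraint gives $\phi(v)=\log\E e^{\ip{T_t}{v}-\psi(T_t)}$ for almost every $v$. We may thus take $\phi$ convex and finite everywhere. The other constraint allows us to define, for every $y\in\R^n$,
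\[
\psi(y)=\log\int e^{\ip{y}{v}-\phi(v)}\rho(dv),\qquad
\rho_y(dv)=e^{\ip{y}{v}-\psi(y)-\phi(v)}\rho(dv).
\]
In the optimal coupling $V\mid T_t\sim\rho_{T_t}$. Each $\rho_y$ is strongly log-concave, so $\psi$ grows at most quadratically. Also
\begin{equation}
\label{eq:tilt}
\Lambda_{\rho_y}(x)=\psi(y+x)-\psi(y).
\end{equation}

\emph{Step 4: the optimal coupling carries little information.}
We show that
\begin{equation}
\label{eq:J}
J(t)\le10\iota+4\varepsilon R\qquad(0\le t\le1).
\end{equation}
Let $(T,V)$ be the optimal coupling at time $t$. Independently, let $N$ have the law of $T_\varepsilon$, and put $U=T+N+Z$. Then
\[
I(T;U)=\cI[(t+\varepsilon)\mu]-\cI[\varepsilon\mu]\le\iota .
\]
Draw $(T',N',Z')$ from the conditional law of $(T,N,Z)$ given $U$, so that
\[
V\longrightarrow T\longrightarrow U\longrightarrow(T',N',Z')
\]
is a Markov chain. The chain rule and convexity of relative entropy give
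\[
J(t)\le I(U;V)+I(T;V\mid U)\le\iota+\E\,\KL(\rho_T\|\rho_{T'}).
\]
Now $T$ and $T'$ have the same law, $T-T'=N'+Z'-N-Z$, and $(N,Z)$ is centered and independent of $V$. Hence
\[
\E\,\KL(\rho_T\|\rho_{T'})=\E\ip{T-T'}{V}=\E\ip{N'}{V}+\E\ip{Z'}{V}.
\]
Since $I(N';V)\le\iota$, inequality \eqref{eq:coupling} bounds the first term by $2\iota+2\varepsilon R$. For the second, use conditional independence given $T$ and apply \eqref{eq:subgaussian} to both $Z'$ and $V$:
\[
\E\ip{Z'}{V}=\E\big\langle\E[Z'\mid T],\E[V\mid T]-\E V\big\rangle\le2\sqrt{\iota J(t)}\le2\iota+\tfrac12J(t).
\]
As $J(t)$ is finite, these bounds rearrange to \eqref{eq:J}.

\emph{Step 5: choice of a time.}
Any coupling of $T_t$ with $V$ extends to one in which $T_s$ is independent of $V$ given $T_t$, and then $I(T_s;V)\le I(T_t;V)$. It follows that
\[
|\Omega(t)-\Omega(s)|^2\le\E|T_t-T_s|^2\,\E|V|^2 .
\]
Thus $t\mapsto\Omega(t)-t\Omega(1)$ is continuous. It vanishes at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $t\in(0,1]$. Use the potentials at this time. By \eqref{eq:gibbs}, applied conditionally on $T_s$, we have $\Omega(s)\le\E\psi(T_s)+\int\phi\,d\rho$ for all $s$, with equality at $s=t$. For $s<t$, therefore,
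\[
\E\psi(T_t)-\E\psi(T_s)\le\Omega(t)-\Omega(s)\le(t-s)\Omega(1).
\]
Divide by $t-s$ and let $s\uparrow t$. The jumps are bounded and $\psi$ grows at most quadratically, so the limit on the left is $\E\int\{\psi(T_t+x)-\psi(T_t)\}\mu(dx)$. By \eqref{eq:tilt} and \eqref{eq:coupling},
\[
\E\int\Lambda_{\rho_{T_t}}d\mu\le\Omega(1)\le J(1)+2R .
\]
Finally, $\E\,\KL(\rho_{T_t}\|\gamma)=\KL(\rho\|\gamma)+J(t)$. Each $\rho_{T_t}$ is a competitor in the definition of $\cV(\mu/2)$, so
\[
\cV(\mu/2)\le\KL(\rho\|\gamma)+J(t)+\tfrac12J(1)+R .
\]
Together with \eqref{eq:J}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The information formula}

For an $\alpha$-stable L\'evy measure, the operation $\nu\mapsto\mu/2$ multiplies the measure by $2^{\alpha-1}$. When $\alpha>1$, Theorem~\ref{thm:dilation} thus compares the growth of $\cV$ with the growth of information. When $\alpha=1$ the operation only shifts the sizes of the jumps, and it must be applied once for each dyadic scale.

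\begin{theorem}[Information for every design]
\label{thm:main}
Assume \eqref{eq:tail}. The following hold for all $n$, $p$ and $X\in\R^{n\times p}$, with constants depending only on the law of $\lambda$.
\begin{enumerate}
\item[(a)] If $1<\alpha<2$, then
\[
I(\beta;Y)\asymp\Psi_\alpha(X),\qquad I(L;Y)\asymp\Psi_\alpha(\tilde X).
\]
\item[(b)] If $\alpha=1$, in particular for the horseshoe, then
\[
\frac{\Psi_1(X)}{\log\log(16p)}\lesssim I(\beta;Y)\lesssim\Psi_1(X),\qquad
\frac{\Psi_1(\tilde X)}{\log\log(16p)}\lesssim I(L;Y)\lesssim\Psi_1(\tilde X).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:latent}, it suffices to treat $I(\beta;Y)$. The upper bounds follow from Propositions~\ref{prop:cauchy} and~\ref{prop:santalo}, Lemma~\ref{lem:basic}(d) and \eqref{eq:index}.

For the lower bounds, let $\nu_X$ be the sum over $j$ of the images of $\frac12|s|^{-1-\alpha}ds$ under $s\mapsto sx_j$. Put $\Phi(t)=\cI[t\nu_X]$. This is the information for i.i.d.\ symmetric stable coefficients. By Lemma~\ref{lem:basic}(d), $\Phi(2)\le\Phi(8)\lesssim I(\beta;Y)$.

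\emph{The case $1<\alpha<2$.}
Let $v(t)=\cV(t\nu_X)$, so that $\Psi_\alpha(X)\le2v(1)$. If $\rho$ is $\gamma$ conditioned on a centered ball, then $\Lambda_\rho(sx_j)=O(\min(s^2,|s|))$, which is integrable against $|s|^{-1-\alpha}ds$. Taking large balls shows that the nondecreasing function $v$ is finite and $v(0+)=0$.

Put $b=2^{\alpha-1}$, and fix $\varepsilon>0$ with $a:=1+6\varepsilon<b$. We claim that, for $t>0$,
\begin{equation}
\label{eq:increments}
v(bt)-v(at)\le15\{\Phi((1+\varepsilon)2^\alpha t)-\Phi(\varepsilon2^\alpha t)\}.
\end{equation}
Apply Theorem~\ref{thm:dilation} to the part $\nu_k$ of $t\nu_X$ with $1/k\le|s|\le k$. The doubled measures $\mu_k$ increase to $2^\alpha t\nu_X$. The terms $\cV(a\nu_k)$ and $\cI[(1+\varepsilon)\mu_k]$ are bounded by their untruncated versions. Weak lower semicontinuity of mutual information gives $\liminf_k\cI[\varepsilon\mu_k]\ge\Phi(\varepsilon2^\alpha t)$.

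To prove \eqref{eq:increments}, it remains to see that $\lim_k\cV(\mu_k/2)\ge v(bt)$. Near-minimizers $\rho_k$ have bounded divergence from $\gamma$, so a subsequence converges weakly to some $\rho$. Both $\KL(\cdot\|\gamma)$ and $\rho\mapsto\bar\Lambda_\rho(x)$ are weakly lower semicontinuous. Fatou's lemma gives, for each fixed $l$,
\[
\KL(\rho\|\gamma)+\tfrac12\int\bar\Lambda_\rho\,d\mu_l\le\lim_k\cV(\mu_k/2),
\]
and monotone convergence in $l$ completes the argument.

Integrate \eqref{eq:increments} against $dt/t$ over $(\delta,1)$. Both sides telescope, and monotonicity of $v$ and $\Phi$ gives
\[
\{v(1)-v(b\delta)\}\log(b/a)\le15\,\Phi(8)\log(1+1/\varepsilon).
\]
Letting $\delta\downarrow0$ proves (a).

\emph{The case $\alpha=1$.}
Let $\nu^{(k)}$ be the part of $\nu_X$ whose $j$th component is restricted to $2^k\le|s|m_j<2^{k+1}$. Its image under doubling is $2\nu^{(k+1)}$. Theorem~\ref{thm:dilation} with $\varepsilon=0$ gives
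\[
\cV(\nu^{(k+1)})\le\cV(\nu^{(k)})+15\Phi(2).
\]
The law $\rho=N(0,A)$ has $\KL(\rho\|\gamma)=G-D/2$ and $\int\Lambda_\rho\,d\nu^{(0)}=D/2$. Therefore
\begin{equation}
\label{eq:chain}
\cV(\nu^{(k)})\le G+15k\,\Phi(2).
\end{equation}

Take $k=\lceil\log_2\log(4p^3)\rceil$ and $s_j=2^k/m_j$. For a symmetric $\rho$ with $\int\Lambda_\rho\,d\nu^{(k)}<\infty$, set
\[
w_j=\frac{\Lambda_\rho(s_jx_j)+\log(4p^3)}{s_j}.
\]
Since $\Lambda_\rho(sx_j)$ is nondecreasing for $s>0$, we have $\sum_jw_j\le2\int\Lambda_\rho\,d\nu^{(k)}+D$. Chernoff's bound and a union bound give $\rho(P_w^c)\le1/(2p^2)$. By \eqref{eq:binary}, $-\log\gamma(P_w)\le2\KL(\rho\|\gamma)+3/p$. Minimizing over symmetric $\rho$, and using \eqref{eq:chain} and Theorem~\ref{thm:conditional}, we obtain
\[
\Psi_1(X)\le4\cV(\nu^{(k)})+D+\frac3p\lesssim I(\beta;Y)\log\log(16p)+\frac1p .
\]

To remove the last term, let $r=\sum_j|x_j|$. If $D\le1/2$ then $A\succeq I_n/2$, so in all cases $D\ge\min(1/2,r/\sqrt2)$. When $r>\delta_0/p$, this gives $1/p\lesssim D\lesssim I(\beta;Y)$. When $r\le\delta_0/p$, take $w_j=|x_j|\sqrt{2\log(p/r)}$, for which $\gamma(P_w^c)\le r$. Since $p\le1/r$, we get $\Psi_1(X)\lesssim r\sqrt{\log(1/r)}$. This is $\lesssim I(\beta;Y)$ by Lemma~\ref{lem:rare}(b) with $\delta=r$.
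\end{proof}

\section{Horseshoe examples}
\label{sec:examples}

Throughout this section $\alpha=1$. In both examples we obtain all three terms of \eqref{eq:decomposition} up to constants.

\subsection{Incoherent designs}

Let $x_j=\tau u_j$, where $\tau>0$ and the unit vectors $u_j$ satisfy
\begin{equation}
\label{eq:incoherent}
\frac p{Kn}I_n\preceq\sum_ju_ju_j^\top\preceq\frac{Kp}nI_n,\qquad
\max_{j\ne k}|\ip{u_j}{u_k}|\le\frac K{\log(ep)} .
\end{equation}
Orthonormal bases satisfy \eqref{eq:incoherent}. So do independent uniform unit vectors, with high probability, when $p/n$ and $n/\log^3p$ are large.

\begin{corollary}[Incoherent designs]
\label{cor:incoherent}
Put $t=p\tau/n$ and $\ell=\log(e\max\{p/n,1/\tau\})$. Under \eqref{eq:incoherent}, with constants that may also depend on $K$,
\begin{gather*}
I(\beta;Y\mid L)\asymp n\log(1+t),\qquad
I(L;Y)\asymp n\log\{1+\min(t,1)\sqrt\ell\},\\
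I(\beta;Y)\asymp n\log(1+t\sqrt\ell).
\end{gather*}
\end{corollary}

\begin{proof}
Let $a_-\le a_+\le1$ be the extreme eigenvalues of $A^{1/2}$. Equation \eqref{eq:lewis} gives
\[
\frac t{Ka_+}I_n\preceq A^{-1}-I_n\preceq\frac{Kt}{a_-}I_n .
\]
Hence $a_+\le K/t$ and $1/a_-\le1+Kt$, so $a_\pm\asymp(1+t)^{-1}$ and $G\asymp n\log(1+t)$. Theorem~\ref{thm:conditional} gives the first assertion.

Let $F(\tau)=\cI(\tau\sum_j\xi_ju_j)$ with standard Cauchy $\xi_j$. By Theorem~\ref{thm:latent} and Lemma~\ref{lem:basic}, $I(L;Y)\asymp F(\min(\tau,n/p))$. The third assertion is the sum of the first two. It thus suffices to prove $F(\tau)\asymp n\log(1+t\sqrt\ell)$ when $t\le1$, in which case $\tau\le1$ and $\ell=\log(e/\tau)$.

Subadditivity and Proposition~\ref{prop:cauchy} for a single column, with $w=\tau\sqrt{2\ell}$, give
\begin{equation}
\label{eq:sum-bound}
F(\tau)\lesssim p\tau\sqrt{\log(e/\tau)} .
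\end{equation}
Put $s=1+t\sqrt\ell$. Lemma~\ref{lem:basic}(c) and \eqref{eq:sum-bound} give the upper bound, since $\log s\le\ell$:
\[
F(\tau)\le n\log s+F(\tau/s)\lesssim n\log s+n(s-1)/s\le2n\log s .
\]

For the lower bound, suppose first that $t\sqrt\ell\le1$. We show that $F(\tau)\gtrsim p\tau\sqrt\ell$. If $\ell$ is bounded, this follows from $F(\tau)\gtrsim G$, so let $\ell$ be large. If $\tau\le p^{-2}$, apply Lemma~\ref{lem:rare}(b) with $\delta=K\sqrt\tau$. Otherwise $\ell\le2\log(ep)$, and we apply Lemma~\ref{lem:rare}(a) with $a=\sqrt\ell$. The sum $\sum_{k\ne j}b_k\ip{u_j}{u_k}$ has variance $\lesssim ta\le1$, and its summands are bounded by $4K/a$. Also $\Pr(b_j>a/3)\lesssim\tau$. Bernstein's inequality gives $\Pr(U_j>a)\lesssim e^{-c\ell}$, and the claim follows.

Now suppose that $t\sqrt\ell>1$, and let $\tau_0<\tau$ solve $p\tau_0\sqrt{\log(e/\tau_0)}=n$. The preceding case and \eqref{eq:sum-bound} give $F(\tau_0)-F(\tau_0/M)\gtrsim n$ for a large constant $M$. The difference $F(\tau)-F(\tau/M)$ is nondecreasing in $\tau$. Indeed, it equals $I(S;S+Z\mid S+Z+Z'')$, where $S$ is the signal and $Z''\sim N(0,(M^2-1)I_n)$ is independent. Increasing $\tau$ adds an independent Cauchy summand to $S$, and conditioning on that summand cannot increase this conditional information. Summing over the scales $\tau_0,M\tau_0,M^2\tau_0,\ldots$ up to $\tau$ gives $F(\tau)\gtrsim n\log(1+\tau/\tau_0)$. Finally, $\tau/\tau_0\ge t\sqrt\ell$.
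\end{proof}

For a weak global scale, $t\sqrt\ell\le1$, the latent-scale term has order $\sqrt{\log(e/\tau)}$ times the conditional term. Once $t\ge1$, the latent-scale term stays at order $n\log\log(16p/n)$, and further growth is conditional Gaussian information.

\subsection{A change-point design}

Strongly correlated columns arise when the prior is placed on the increments of a regression function.

\begin{corollary}[Horseshoe increments]
\label{cor:fused}
Let $p=n$ and $X_{ij}=n^{-1}\mathbf 1\{j\le i\}$. As $n\to\infty$,
\[
I(\beta;Y)\asymp I(L;Y)\asymp I(\beta;Y\mid L)\asymp n^{1/3}.
\]
\end{corollary}

\begin{proof}
Take $w_j=n^{-2/3}$. Then $\gamma(P_w)$ is the probability that a Gaussian random walk stays in $[-n^{1/3},n^{1/3}]$ for $n$ steps. This is at least the corresponding Brownian probability, which is at least $\exp(-\pi^2n^{1/3}/8)$. Hence $I(\beta;Y)\lesssim\Psi_1(X)\lesssim n^{1/3}$.

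For the lower bounds, take $k=\lfloor n/b\rfloor$ consecutive blocks of even length $b\asymp n^{2/3}$. Let $H$ have one row for each block, equal to $b^{-1/2}$ on its first half, $-b^{-1/2}$ on its second half, and zero elsewhere. The rows are orthonormal. Every column of $HX$ lies on a coordinate axis, and the lengths on each axis sum to $t=b^{3/2}/(4n)\asymp1$. The Lewis matrix of $HX$ is therefore $a^2I_k$ with $a^{-2}=1+t/a$, and its value of $D$ is $k(1-a^2)\asymp n^{1/3}$. Theorems~\ref{thm:conditional} and~\ref{thm:latent} and Lemma~\ref{lem:basic}(b) complete the proof.
\end{proof}

In the normalization of \citet{banerjee2025}, the effective dimension has order $n^{1/3}/\log n$, against $n^{1/2}/\log n$ for a Brownian prior. The exponent of the total information agrees with the coding rate of the Cauchy process \citep{aurzada2009}.

\section{Open problems and future directions}
\label{sec:open}

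The first problem is whether $I(\beta;Y)\asymp\Psi_1(X)$ holds for the horseshoe and every design. Our loss arises in \eqref{eq:chain}, where each of about $\log\log p$ jump scales is charged the whole information. Removing it seems to require a dilation inequality that charges each scale only for the information it adds to the others.

A second problem concerns heavier tails, $\alpha<1$, and spike-and-slab priors with a wide slab. For $\alpha<1$ the integral in $\Psi_\alpha$ diverges. In both cases the cumulant generating function charges a very large coefficient at least linearly, although the information it carries grows only logarithmically. A different functional is needed.

Finally, our estimates determine orders. Theorem~\ref{thm:conditional} gives the leading constant of the conditional term when $D=o(G)$. It would be useful to know the constants for the total information in structured designs, such as the one in Corollary~\ref{cor:fused}.

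\begin{thebibliography}{99}

\bibitem[Artstein-Avidan et al.(2004)]{artstein2004}
Artstein-Avidan, S., Klartag, B., and Milman, V. (2004). The Santal\'o point of a function, and a functional form of the Santal\'o inequality. \emph{Mathematika}, 51:33--48.

\bibitem[Aurzada and Dereich(2009)]{aurzada2009}
Aurzada, F. and Dereich, S. (2009). The coding complexity of L\'evy processes. \emph{Foundations of Computational Mathematics}, 9:359--390.

\bibitem[Banerjee(2025)]{banerjee2025}
Banerjee, S. (2025). Bayesian effective dimension from information growth. arXiv:2512.23047.

\bibitem[Barbier et al.(2016)]{barbier2016}
Barbier, J., Dia, M., Macris, N., and Krzakala, F. (2016). The mutual information in random linear estimation. arXiv:1607.02335.

\bibitem[Barbier et al.(2018)]{barbier2018}
Barbier, J., Macris, N., Maillard, A., and Krzakala, F. (2018). The mutual information in random linear estimation beyond i.i.d.\ matrices. arXiv:1802.08963.

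\bibitem[Bobkov and Madiman(2011)]{bobkov2011}
Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Transactions on Information Theory}, 57:4940--4954.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389.

\bibitem[Carvalho et al.(2010)]{carvalho2010}
Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480.

\bibitem[Cohen and Peng(2015)]{cohen2015}
Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, 183--192.

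\bibitem[Huang et al.(2021)]{huang2021}
Huang, Y., Xi, D., and Zhao, Y. (2021). The Minkowski problem in Gaussian probability space. \emph{Advances in Mathematics}, 385:107769.

\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{khribch2026}
Khribch, E. M. and Ch\'erief-Abdellatif, B.-E. (2026). Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.

\bibitem[Lewis(1978)]{lewis1978}
Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63:207--212.

\bibitem[Lindley(1956)]{lindley1956}
Lindley, D. V. (1956). On a measure of the information provided by an experiment. \emph{Annals of Mathematical Statistics}, 27:986--1005.

\bibitem[Liu(2026)]{liu2026}
Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

\bibitem[Liu and Zadik(2026)]{liuzadik2026}
Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

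\bibitem[Nazarov(2012)]{nazarov2012}
Nazarov, F. (2012). The H\"ormander proof of the Bourgain--Milman theorem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2050, 335--343. Springer.

\bibitem[Nutz(2022)]{nutz2022}
Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Piironen and Vehtari(2017)]{piironen2017}
Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electronic Journal of Statistics}, 11:5018--5051.

\bibitem[Reeves and Pfister(2019)]{reeves2019}
Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Transactions on Information Theory}, 65:2252--2283.

\bibitem[R\"uschendorf and Thomsen(1993)]{ruschendorf1993}
R\"uschendorf, L. and Thomsen, W. (1993). Note on the Schr\"odinger equation and $I$-projections. \emph{Statistics \& Probability Letters}, 17:369--375.

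\bibitem[Santambrogio(2016)]{santambrogio2016}
Santambrogio, F. (2016). Dealing with moment measures via entropy and optimal transport. \emph{Journal of Functional Analysis}, 271:418--436.

\end{thebibliography}

\end{document}
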